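# The Price of Dimension in Private Personalized Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Miao and Wang (2021) showed that the optimal regret of nonparametric personalized pricing under $\varepsilon$-*local differential privacy (LDP)* is $\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)}$ times a factor between $d^{-7/3}$ and roughly $C_X(d+\ln T)$. Here $T$ is the horizon, $d$ is the number of customer features, and $C_X$ bounds the feature density. We determine the minimax regret for all $T$, $d$, $C_X$ and $\varepsilon\le1$, up to constants that depend on none of them. With $\kappa=\min\{d,1+\ln C_X\}$, the correct factor at long horizons is $\kappa^2/d$. At a polynomial horizon $T=d^s$, where the earlier upper bound is trivial, the optimal regret per customer is of order $\min\{1,\kappa^2/s\}$ for large $d$. Under *central differential privacy (CDP)*, and also without privacy, we show that it is of order $\min\{1,\kappa/s\}$. Thus, in high dimension, local privacy raises the horizon needed for a given accuracy to a power of order $1+\ln C_X$.

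## 1. Introduction

An online seller may hold dozens of attributes for each customer, such as location, device and purchase history. Long records make personalized prices profitable, and they also make privacy a concern. Differential privacy (Dwork et al. 2006) offers two forms of protection. Under CDP, the platform sees the records but must not reveal them through its prices. Under LDP, the platform stores only randomized reports.

Chen, Miao and Wang (2021), henceforth CMW, studied both notions for nonparametric demand. Their locally private algorithm, LPPQ, divides the feature space into hypercubes and searches for one price in each. Their lower bound shows that its exponent of $T$ is optimal for fixed $d$. However, their two bounds differ by a factor of at least order $C_Xd^{10/3}$, and the upper bound exceeds $T$ until $\varepsilon^2T$ is about $d^{d+2}$. With ten features, that is about $10^{12}$ customers.

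This paper determines how far these guarantees can be improved. Let $N=\varepsilon^2T$, $L=\max\{1,\ln N\}$, and

$$
\kappa=\min\{d,\,1+\ln C_X\},\qquad
K=\begin{cases}L/\ln(1+d/L),&L\le d,\\ d\,N^{1/(d+2)},&L>d.\end{cases}\tag{1}
$$

Our contributions are as follows.

**The minimax regret under local privacy.** Theorems 2 and 3 show that, uniformly in all four parameters,

$$
\mathfrak R^{\rm loc}\asymp T\min\{1,\ \kappa^2/K\}.\tag{2}
$$

At long horizons this is $(\kappa^2/d)\,\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)}$. For uniform features, the upper bound of CMW therefore improves by a factor $d(d+\ln T)$, and their lower bound by $d^{4/3}$. Their factor $d$ is necessary when $C_X$ is exponential in $d$.

**Learning at polynomial horizons.** For fixed $C_X$ and $\varepsilon$, and large $d$, regret $\eta$ per customer is attainable with $d^{O(\kappa^2/\eta)}$ customers. A policy that prices by a grid needs $(c/\eta)^{d/2}$ hypercubes for the same accuracy, where $c>0$ is a constant. Our algorithm avoids this cost by running private gradient ascent on low-frequency cosine features.

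**A separation between local and central privacy.** Theorem 1 shows that the corresponding horizon under CDP, or without privacy, is $d^{\Theta(\kappa/\eta)}$. By (2), the horizon under LDP is $d^{\Theta(\kappa^2/\eta)}$. Fixed-dimensional rates do not show this gap. For fixed $d$ and $\varepsilon$, the two horizons are about $\eta^{-(d+4)/2}$ and $\eta^{-(d+2)}$, so local privacy less than squares the horizon. In high dimension the power can be arbitrarily large.

### 1.1. Related Literature

**Literature in private pricing and bandits.** The demand model is due to Chen and Gallego (2021), who obtained the non-private exponent $(d+2)/(d+4)$. Parametric private pricing was studied by Chen, Simchi-Levi and Wang (2022) under CDP and by Zhao, Jiang and Yu (2024) under LDP. Ma et al. (2025) and Chen and Rakhlin (2025) found regret exponents for locally private Lipschitz bandits with finitely many arms. To our knowledge, none of these works gives nonparametric bounds that are sharp uniformly in the dimension. We use the hard demand curves of Chen and Gallego, the contraction argument of Duchi, Jordan and Wainwright (2018), and the idea, also used by CMW, of bounding information by regret.

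**Literature in high-dimensional learning.** The closest statistical work is Bizeul and Klartag (2025). They found the rate $\ln d/\ln n$ for non-private Lipschitz regression from $n$ samples under Gaussian or uniform design, for $d^5\le n\le e^{c\sqrt d\ln d}$. Thus polynomial sample sizes were already known to suffice for regression under those designs. The two-regime shape of $K$ also appears in Sobolev approximation (Kühn, Mayer and Ullrich 2016). Our results cover bandit feedback, local privacy, every horizon, and every unknown density bounded by $C_X$. The last feature produces the factors $\kappa^2$ and $\kappa$, which we believe are new.

Several of our tools have earlier sources:

- The long-horizon construction uses random ball partitions (Charikar et al. 1998).
- The short-horizon construction combines the hardness of locally private parity learning (Kasiviswanathan et al. 2011) with distant distributions that have matching low-order statistics, an idea used by Bubeck et al. (2019).
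- The covering lemma uses a decomposition of Gaussian polynomials into nearly Gaussian factors, in the spirit of Kane (2011), De and Servedio (2014) and Jones (2026).
- The non-private lower bound uses random trigonometric tensors, as does Liu (2026) for operator learning.

### 1.2. Paper Organization

Sections 2 and 3 give the model and the privacy notions. Sections 4 and 5 present the centrally and locally private algorithms. Section 6 proves the lower bound under LDP, and Section 7 concludes. The proofs for Section 4 are in the supplementary material.

## 2. The Model and Assumptions

In period $t\in[T]$, a customer arrives with features $x_t\in[0,1]^d$ and is offered a price $p_t\in[0,1]$. Her demand $y_t\in[0,1]$ is drawn from a fixed conditional law with mean $\lambda(p_t,x_t)$. Write $f(p,x)=p\lambda(p,x)$ and $p^*(x)=\arg\max_pf(p,x)$. The regret of a policy is

$$
\mathbb E\sum_{t=1}^T\big[f(p^*(x_t),x_t)-f(p_t,x_t)\big],
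$$

which never exceeds $T$. With $\|\cdot\|$ denoting the Euclidean norm, we assume the following.

- **(A1)** The $x_t$ are i.i.d. from an unknown law $P_X$ with density at most $C_X$.
- **(A2)** $|f(p,x)-f(p',x')|\le C_L(|p-p'|+\|x-x'\|)$.
- **(A3)** Each $f(\cdot,x)$ is twice continuously differentiable, with $\alpha\le-\partial_p^2f\le H$ and $p^*(x)\in(0,1)$. Moreover, $|p^*(x)-p^*(x')|\le C_p\|x-x'\|$.

We fix $C_L,C_p\ge1$, $\alpha\in(0,1]$ and $H\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ and the generic constant $C$ depend only on these four numbers.

CMW write $\sigma_H^2$ and $C_H^2$ for $\alpha$ and $H$. The last part of (A3) is equivalent to the condition of Chen and Gallego that $p^*$ oscillates by at most $C_p\operatorname{diam}(B)$ on each hyper-rectangle $B$. CMW state that they adopt this condition unchanged, although they word it for hypercubes. Imposing it only on axis-parallel cubes would give a larger class, to which only our lower bounds apply as stated.

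By (A3),

$$
\tfrac\alpha2(p-p^*(x))^2\le f(p^*(x),x)-f(p,x)\le\tfrac H2(p-p^*(x))^2.\tag{3}
$$

For a cube $B$ of positive mass, $f_B(p)=\mathbb E[f(p,x)\mid x\in B]$ has the same curvature bounds. By concavity, its maximizer $p^*(B)$ lies between $\inf_Bp^*$ and $\sup_Bp^*$. For a cube of mass zero, let $p^*(B)$ be the value of $p^*$ at its center.

We write $\|F\|_q$ for the $L_q$ norm under the uniform law. If $\kappa=1+\ln C_X$, Jensen's inequality gives

$$
\|F\|_{L_2(P_X)}\le C_X^{1/(2\kappa)}\|F\|_{2\kappa}\le\sqrt e\,\|F\|_{2\kappa}.\tag{4}
$$

## 3. Central and Local Differential Privacy

Throughout, $\varepsilon\in(0,1]$.

**Definition 1 (CDP).** A policy satisfies $\varepsilon$-CDP if changing the features and demand responses of any one customer $j$ changes the probability of each event concerning $(p_{j+1},\dots,p_T)$ by a factor of at most $e^\varepsilon$.

This is the joint notion of Shariff and Sheffet (2018). CMW constrain one future price at a time. The distinction does not matter here, because our central algorithm satisfies both versions and the matching lower bound holds for all policies.

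**Definition 2 (LDP).** Let $o_t=(x_t,p_t,y_t)$. A local policy consists of kernels that generate prices $p_t\sim A_t(\cdot\mid x_t,z_{<t})$ and reports $z_t\sim Q_t(\cdot\mid o_t,z_{<t})$. It satisfies $\varepsilon$-LDP if $Q_t(\cdot\mid o,z_{<t})\le e^\varepsilon Q_t(\cdot\mid o',z_{<t})$ for all $t,o,o',z_{<t}$.

This is the definition of CMW, and it allows each report mechanism to depend on earlier reports. We write $\mathfrak R^{\rm all}$, $\mathfrak R^{\rm cen}$ and $\mathfrak R^{\rm loc}$ for the minimax regret under (A1)–(A3) among all policies, $\varepsilon$-CDP policies and $\varepsilon$-LDP policies.

## 4. The Centralized-Private-Net-Selection (CPNS) Algorithm

A trusted platform can select one rule from a finite family using a number of customers that is logarithmic in the size of the family. By (4), it suffices that the family approximate Lipschitz functions in $L_{2\kappa}$. The next lemma supplies such a family.

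**Lemma 1.** *For every integer $k\ge1$ and real $q\ge2$ there is $C(k,q)<\infty$ with the following property. For every $d$, the 1-Lipschitz functions $[0,1]^d\to[0,1]$ have an $L_q$-net of radius $3\sqrt{q/k}$ and size at most $\exp(C(k,q)d^k)$.*

The important feature is the factor $\sqrt q$. The linear approximation in Section 5 also uses about $d^k$ coefficients, but its error bound is of order $q/\sqrt k$.

**Algorithm 1 (CPNS).** The input is an integer $k\ge1$.

1. Take the net of Lemma 1 with $q=2\kappa$. Multiply each member by $C_p$ and round its values to the nearest point of $\{1/k,2/k,\dots,1\}$. Call the resulting family $\mathcal G$.
2. Offer independent uniform prices from this grid to the first $n=\lceil T/k\rceil$ customers.
3. Let $S(g)=\sum_{t\le n}p_ty_t\mathbf 1\{p_t=g(x_t)\}$. Draw $\hat g\in\mathcal G$ with probability proportional to $e^{\varepsilon S(g)/2}$.
4. Offer $\hat g(x_t)$ to every remaining customer.

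**Theorem 1.** *CPNS satisfies $\varepsilon$-CDP. Fix $C_X\ge1$, $\varepsilon\in(0,1]$ and an integer $s\ge1$, and let $T=d^s$. For all sufficiently large $d$,*

$$
\mathfrak R^{\rm all}\asymp\mathfrak R^{\rm cen}\asymp T\min\{1,\kappa/s\}.
$$

*The upper bound is attained by CPNS with $k=\max\{1,s-1\}$.*

**Remark 1.** The threshold on $d$ depends on $s$, $\varepsilon$ and $C_X$, but the implied constants do not. In this regime $K\to s$, so (2) gives $\mathfrak R^{\rm loc}\asymp T\min\{1,\kappa^2/s\}$.

## 5. The Locally-Private-Cosine-Gradient (LPCG) Algorithm

Fix $k\in[d]$ and a side length $h$ with $1/h\in\mathbb N$. Partition $[0,1]^d$ into $J=h^{-d}$ cubes. For $\omega\in\{0,1,2,\dots\}^d$, the functions

$$
\phi_\omega(x)=\prod_{i:\,\omega_i\ne0}\sqrt2\cos(\pi\omega_ix_i)
$$

form an orthonormal basis on the unit cube. Let $\Omega=\{\omega:\|\omega\|^2\le k\}$.

The feature vector $\Phi(x)\in\mathbb R^{J|\Omega|}$ has one block per cube. If $x$ lies in the cube $B$ with lower corner $x_B$, that block is $(\phi_\omega((x-x_B)/h))_{\omega\in\Omega}$, and the other blocks vanish. Since $d<|\Omega|\le\binom{d+k}k$ and $|\phi_\omega|\le2^{k/2}$ on $\Omega$,

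$$
\max\{k,\ d,\ |\Omega|,\ \|\Phi(x)\|_{\ell_1}\}\le\Lambda:=(4ed/k)^k.\tag{5}
$$

The first stage finds a base price $c_B$ for each cube, experimenting more widely in cubes with fewer customers. The second stage learns how the optimal price varies within cubes. Below, $B_t$ is the cube containing $x_t$, $\mathbf e_B\in\mathbb R^J$ is a coordinate vector, and the $\xi_t$ are independent uniform signs. The symbol $\mathrm{Lap}(b)$ denotes a fresh vector of independent Laplace variables of scale $b$.

**Algorithm 2 (LPCG).** Set $\varrho=1-\alpha/(3H)$, $n_i=\lceil\varrho^{-i}\rceil$ and $\beta_i=1/(\varepsilon\sqrt{n_i})$. Let $I\ge0$ be the largest integer with $2\sum_{i=1}^In_i\le T/(dk)$. Initialize $c_B=1/2$.

*Stage 1.* For $i=1,\dots,I$:

1. For $n_i$ periods, offer $c_{B_t}$ and record $\mathbf e_{B_t}+\mathrm{Lap}(2/\varepsilon)$. Let $(\hat\mu_B)$ be the average report.
2. Set $m_B=\max\{\hat\mu_B,4\beta_i\}$ and $\tau_B=\sqrt{\beta_i/m_B}$. Let $\bar c_B$ be the projection of $c_B$ onto $[\tau_B,1-\tau_B]$.
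3. For $n_i$ periods, offer $\bar c_{B_t}+\xi_t\tau_{B_t}$ and record $\xi_tp_ty_t\mathbf e_{B_t}+\mathrm{Lap}(2/\varepsilon)$. Let $(\hat r_B)$ be the average report.
4. Replace $c_B$ by the projection of $\bar c_B+\hat r_B/(2Hm_B\tau_B)$ onto $[0,1]$.

*Stage 2.* Set $\tau=h/(2\sqrt k)$ and $\gamma=\varepsilon\tau^2/\sqrt T$, and start from $\theta=0$. In each remaining period:

5. Let $u_t=c_{B_t}+\langle\theta_t,\Phi(x_t)\rangle$, and let $\bar u_t$ be its projection onto $[\tau,1-\tau]$. Offer $p_t=\bar u_t+\xi_t\tau$.
6. Let $\Gamma_t=\xi_tp_ty_t/\tau-2H\tau\operatorname{sgn}(u_t-\bar u_t)$. Record $z_t=\Gamma_t\Phi(x_t)+\mathrm{Lap}(2H\Lambda/(\tau\varepsilon))$, and set $\theta_{t+1}=\theta_t+\gamma z_t$.

The first term of $\Gamma_t$ is the one-point gradient estimate of Flaxman, Kalai and McMahan (2005). The second term handles the ends of the price interval.

### 5.1. Privacy Analysis

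**Proposition 1.** *LPCG satisfies $\varepsilon$-LDP.*

*Proof of Proposition 1.* All stored quantities are functions of earlier reports. The sign $\xi_t$ is the sign of $p_t-\bar c_{B_t}$ or of $p_t-\bar u_t$, so it is a function of $(o_t,z_{<t})$. For every possible record, the vector to which noise is added has $\ell_1$ norm at most $1$ in Stage 1. In Stage 2 it has $\ell_1$ norm at most $H\Lambda/\tau$, because $|\Gamma_t|\le H/\tau$. The Laplace mechanism gives the claim. $\square$

### 5.2. Regret Analysis

**Theorem 2.** *For all $T,d,C_X$ and $\varepsilon\in(0,1]$, LPCG with suitable $h$ and $k$ has regret $\lesssim T\min\{1,\kappa^2/K\}$. The choice of $h$ and $k$ depends only on $N$ and $d$.*

**Remark 2.** Variation within cubes is necessary. Take uniform features and the instance (9) below with $g(x)=x_1$. A policy whose price depends on $x_t$ only through $B_t$ has regret $\gtrsim Th^2$, even if it knows the demand. For $L>d$, the grid of LPPQ has $h^2\asymp N^{-1/(d+2)}$. So LPPQ itself, and not only its analysis, loses a factor of order at least $d$.

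We first bound the approximation error. Smoothing before truncating is what replaces $C_X$ by $\kappa^2$.

**Lemma 2.** *For every 1-Lipschitz $g$ there is a linear function $v$ of $\Phi$ with $\|g-v\|_{L_2(P_X)}\le3\kappa h/\sqrt k$. Moreover, $\int_B(v-c)^2\le\int_B(g-c)^2$ for every cube $B$ of the partition and every constant $c$.*

*Proof of Lemma 2.* If $\kappa=d$, let $v$ be the average of $g$ on each cube. The error is at most $\sqrt dh\le dh/\sqrt k$.

Otherwise (4) applies and $C_X\le e^\kappa$. Rescale one cube to $[0,1]^d$, so that $g$ becomes $h$-Lipschitz. Extend $g$ evenly and 2-periodically in each coordinate. Let $Z$ be a standard Gaussian vector, $\sigma^2=\kappa/k$, and $\tilde g(x)=\mathbb Eg(x+\sigma Z)$.

Let $X$ be uniform on $[0,2]^d$ and independent of $Z$. For smooth $g$,

$$
g(X+\sigma Z)-g(X)=\int_0^\sigma\langle\nabla g(X+tZ),Z\rangle\,dt.
$$

Modulo 2, the point $X+tZ$ is independent of $Z$. Given that point, the integrand is therefore a centered Gaussian with variance at most $h^2$. Minkowski's and Jensen's inequalities give $\|g-\tilde g\|_{2\kappa}\le\sigma h\sqrt{2\kappa}$. Mollification extends this bound to Lipschitz $g$.

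Smoothing multiplies the cosine coefficient $\hat g(\omega)$ by $e^{-\pi^2\sigma^2\|\omega\|^2/2}$. Let $v$ retain the terms of $\tilde g$ with $\omega\in\Omega$. Since $\sum_\omega\pi^2\|\omega\|^2\hat g(\omega)^2\le h^2$,

$$
\|\tilde g-v\|_2^2\le e^{-\pi^2\kappa}h^2/(\pi^2k).
$$

Both estimates hold for the uniform law on each cube, and hence on their union. By (4),

$$
\|g-v\|_{L_2(P_X)}\le\sqrt e\,\|g-\tilde g\|_{2\kappa}+e^{\kappa/2}\|\tilde g-v\|_2\le3\kappa h/\sqrt k.
$$

The last claim holds because all multipliers lie in $[0,1]$ and the constant term is unchanged. $\square$

The next lemma controls Stage 1 without any lower bound on the density. Write $\mu_B=P_X(B)$ and $\Delta_B=c_B-p^*(B)$.

**Lemma 3.** *The regret of Stage 1 is $\lesssim J\sqrt T/\varepsilon+Th^2/k$. At its end, $\mathbb E\sum_B\mu_B\Delta_B^2\lesssim J\sqrt{dk/N}$.*

*Proof of Lemma 3.* Fix a cube and drop its subscript. Let $V_i=\mathbb E[\mu\Delta^2]$ after round $i$. We claim that, in round $i$,

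$$
V_i\le\varrho V_{i-1}+C\beta_i,\qquad\mathbb E[\mu\tau^2]\le C\beta_i.\tag{6}
$$

This is immediate if $\mu\le4\beta_i$, so assume $\mu>4\beta_i$. Both $\hat\mu$ and $\hat r$ have conditional variance at most $9\beta_i^2$. By Chebyshev's inequality, $|\hat\mu-\mu|>\mu/2$ has probability at most $36\beta_i^2/\mu^2\le9\beta_i/\mu$. This event contributes at most $9\beta_i$ to either expectation.

On the complementary event, $m\in[\mu/2,3\mu/2]$ and $\mu\tau^2\le2\beta_i$. The conditional mean of $\hat r$ is $\mu\tau f_B'(\zeta)$ for some $\zeta$ with $|\zeta-c|\le2\tau$. Also $f_B'(c)=-a\Delta$ for some $a\in[\alpha,H]$, and $\mu/(2Hm)\in[1/(3H),1/H]$.

Before projection, the new error therefore has conditional mean at most $\varrho|\Delta|+3\tau$ in absolute value. Its conditional variance is at most $9\tau^2/(4H^2)$. Projection does not increase the error, and

$$
(\varrho|\Delta|+3\tau)^2\le\varrho\Delta^2+9\tau^2/(1-\varrho).
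$$

This proves (6).

Since $V_0\le1$ and $\beta_i\le\varrho^{i/2}/\varepsilon$, induction gives $V_i\lesssim\varrho^{i/2}/\varepsilon$. The definition of $I$ gives $T/(dk)\lesssim\varrho^{-I}\le T$, and the second assertion follows.

Every price in round $i$ is within $2\tau_B$ of $c_B$, and $|p^*(x)-p^*(B)|\le C_p\sqrt dh$ on $B$. By (3) and (6), the regret of that round is $\lesssim n_i(J\varrho^{i/2}/\varepsilon+dh^2)$. Summing over $i\le I$ proves the first assertion. $\square$

*Proof of Theorem 2.* In Stage 2, let $\bar\Gamma_t=\mathbb E[\Gamma_t\mid x_t,z_{<t}]$. For some $\zeta$ within $\tau$ of $\bar u_t$,

$$
\bar\Gamma_t=\partial_pf(\zeta,x_t)-2H\tau\operatorname{sgn}(u_t-\bar u_t).
$$

If $u_t>\bar u_t$, then $\zeta\ge1-2\tau$, so $\partial_pf(\zeta,x_t)\le2H\tau$ and $\bar\Gamma_t\le0$. The case $u_t<\bar u_t$ is symmetric. Hence $\bar\Gamma_t(\bar u_t-u_t)\ge0$.

Put $D_t=p^*(x_t)-\bar u_t$. Then $|\bar\Gamma_t-aD_t|\le3H\tau$ for some $a\in[\alpha,H]$. For every real $w$, Young's inequality now gives

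$$
\bar\Gamma_t(w-u_t)\ge\bar\Gamma_t(w-\bar u_t)\ge\tfrac\alpha2D_t^2-C\big[\tau^2+(w-p^*(x_t))^2\big].\tag{7}
$$

Let $v$ approximate $p^*$ as in Lemma 2, after scaling by $C_p$. Let $\theta^*$ collect the coefficients of $v-p^*(B)$ on each cube. By Lemma 2 and (5),

$$
\|\theta^*\|^2\le JC_p^2dh^2\lesssim J\Lambda^2\tau^2,\qquad\mathbb E\|z_t\|^2\lesssim J\Lambda^3/(\tau\varepsilon)^2.
$$

Expanding $\|\theta_{t+1}-\theta^*\|^2$ and telescoping yields

$$
\sum_t\mathbb E\langle z_t,\theta^*-\theta_t\rangle\le\frac{\|\theta^*\|^2}{2\gamma}+\frac\gamma2\sum_t\mathbb E\|z_t\|^2\lesssim J\Lambda^3\sqrt T/\varepsilon.
$$

The $t$-th term on the left equals $\mathbb E[\bar\Gamma_t(w_t-u_t)]$, where $w_t=v(x_t)+\Delta_{B_t}$. Combining (3), (7) and Lemmas 2 and 3, the total regret is

$$
\lesssim T\kappa^2h^2/k+\Lambda^3h^{-d}\sqrt T/\varepsilon.\tag{8}
$$

The first term dominates whenever $N\ge\Lambda^8h^{-(2d+4)}$. It remains to meet this condition with $k/h^2\gtrsim K$.

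If $N\ge(4e)^{8d}$, take $k=d$ and $1/h=\lfloor(N(4e)^{-8d})^{1/(2d+4)}\rfloor$. Then $k/h^2\gtrsim dN^{1/(d+2)}=K$.

Otherwise $L\le20d$ and $K\lesssim L/\ln(1+d/L)$. Let $j$ be the least integer in $[d]$ with $(4ed/j)^{8j}>N$. Using $8\ln x\le x/2+15$, we get

$$
L/j\le8\ln(4ed/j)\le8\ln(4ed/L)+L/(2j)+15.
$$

Thus $L/j\lesssim\ln(1+d/L)$, and so $j\gtrsim K$. If $j\ge2$, take $h=1$ and $k=j-1$. If $j=1$, then $K\lesssim1$ and the trivial bound $T$ suffices. $\square$

## 6. Lower Bound of Algorithms with $\varepsilon$-LDP

**Theorem 3.** *There is a universal $c>0$ such that, for all $T,d,C_X\ge1$ and $\varepsilon\in(0,1]$,*

$$
\mathfrak R^{\rm loc}\ge c\,T\min\{1,\kappa^2/K\}.
$$

*The bound holds even when demand is Bernoulli with a mean that is linear in price.*

The proof uses two constructions. At long horizons, the platform must learn many local perturbations. At short horizons, it must find one perturbation hidden among many orthogonal ones.

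### 6.1. Reduction to Testing and Strong Data Processing

For a 1-Lipschitz $g:[0,1]^d\to[0,1]$, consider Bernoulli demand with mean

$$
\lambda_g(p,x)=\frac23-\frac p2+g(x)\Big(\frac13-\frac p2\Big).\tag{9}
$$

The optimal price is $\frac13+\frac1{3(1+g(x))}$, whose derivative in $g$ has magnitude in $[\frac1{12},\frac13]$. Assumptions (A2) and (A3) hold with $C_L=C_p=\alpha=1$ and $H=2$.

For a fixed local policy, let $M$ denote the law of $(z_1,\dots,z_T)$ under an instance. Let $P_t$ be the law of $o_t$ given $z_{<t}$. Primes refer to a second instance.

**Lemma 4.** *Suppose that two instances $g,g'$ share $P_X$ and satisfy $\|M-M'\|_{\rm TV}\le1/2$. Then their regrets on customers in a measurable set $U$ sum to at least $\frac T{1152}\int_U(g-g')^2\,dP_X$.*

*Proof of Lemma 4.* By (3), the two losses of any price at $x$ sum to at least $(g(x)-g'(x))^2/576$. The law of $(x_t,p_t)$ given $z_{<t}$ is the same in both instances. Integrate against the minimum of the two laws of $z_{<t}$, which has mass at least $1/2$, and sum over $t$. $\square$

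**Lemma 5.** *For an $\varepsilon$-LDP policy there are kernels $Q_t^0(\cdot\mid z_{<t})$ and functions $\varphi_t(o,z_{\le t})\in[-1,1]$, depending only on the policy, such that any two instances satisfy*

$$
\mathrm{KL}(M\|M')\le11\varepsilon^2\sum_{t=1}^T\mathbb E_{z_{<t}\sim M}\,\mathbb E_{z_t\sim Q_t^0}\Big(\int\varphi_t\,d(P_t-P_t')\Big)^2.
$$

*Proof of Lemma 5.* Fix a record $o^0$ and let $Q_t^0=Q_t(\cdot\mid o^0,z_{<t})$. The density of $Q_t(\cdot\mid o,z_{<t})$ with respect to $Q_t^0$ lies in $[e^{-\varepsilon},e^\varepsilon]$. It can therefore be written as $1+2\varepsilon\varphi_t$ with $|\varphi_t|\le1$.

The two conditional densities of $z_t$ are at least $1/e$, and they differ by $2\varepsilon\int\varphi_t\,d(P_t-P_t')$. Bound each conditional KL divergence by the $\chi^2$ divergence, and apply the chain rule. $\square$

### 6.2. Adversarial Instances for Long Horizons

A typical point of a cube of side $h$ is at distance about $h/d$ from its boundary. Cells cut from balls of comparable volume increase this margin to $h/\sqrt d$. Concentrating the customers deep inside those cells increases it to $\kappa h/\sqrt d$.

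**Lemma 6.** *For all parameter values, $\mathfrak R^{\rm loc}\gtrsim T\min\{1,\kappa^2e^{-L/(d+2)}/d\}$.*

*Proof of Lemma 6.* Set

$$
h=e^{-L/(2d+4)}/34,\qquad\rho=\sqrt d\,h,\qquad r=\kappa\rho/(2d),\qquad a=\min\{1,r\}.
$$

Take a homogeneous Poisson process $(w_j)$ in $\mathbb R^d$ with one expected point per ball of radius $\rho+2r$. Let $S_j$ consist of the $x\in[0,1]^d$ that are within $\rho$ of $w_j$ and farther than $\rho+2r$ from every other $w_i$. Distinct sets $S_j$ are at distance at least $2r$.

Each $x$ lies in $S=\bigcup_jS_j$ with probability $e^{-1}(1+\kappa/d)^{-d}\ge e^{-1-\kappa}$. Fix a realization in which $S$ has at least this volume, and keep the finitely many nonempty $S_j$.

Let $P_X$ be uniform on a subset of $[0,1]^d$ of volume $e^{1-\kappa}$ that contains $S$ or is contained in $S$. Its density is $e^{\kappa-1}\le C_X$, and $P_X(S)\ge e^{-2}$. The open $r$-neighborhoods $U_j$ of the $S_j$ are disjoint, and each lies in a ball of radius $3\rho/2$. Hence

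$$
P_X(U_j)\le e^d(2\pi e/d)^{d/2}(3\rho/2)^d\le\bar\mu:=(17h)^d.
$$

For a binary vector $\nu$, let $g_\nu(x)=\max_j\nu_j\,(a-\operatorname{dist}(x,S_j))_+$. Let $R_j(\nu)$ be the regret on $U_j$ under $g_\nu$. Suppose that $\nu_j=0$, and let $\nu'$ flip this bit. By (9) and Cauchy–Schwarz,

$$
\Big(\int\varphi_t\,d(P_t-P_t')\Big)^2\le a^2\bar\mu\;\mathbb E\big[\mathbf 1\{x_t\in U_j\}(p_t-\tfrac23)^2\mid z_{<t}\big].
$$

Under $\nu$, the optimal price on $U_j$ is $2/3$. Lemma 5 and (3) thus give $\mathrm{KL}(M_\nu\|M_{\nu'})\le22\varepsilon^2a^2\bar\mu R_j(\nu)$.

If $R_j(\nu)\le Ta^2P_X(S_j)$, this divergence is at most

$$
22Nd^2h^4(17h)^{2d}\le22N(34h)^{2d+4}/34^4\le1/2.
$$

In that case Pinsker's inequality and Lemma 4 apply. So in either case, $R_j(\nu)+R_j(\nu')\ge Ta^2P_X(S_j)/1152$. Averaging over $\nu$ and summing over $j$ gives regret $\gtrsim Ta^2$. Since $r^2=\kappa^2h^2/(4d)$, the lemma follows. $\square$

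### 6.3. Adversarial Instances for Short Horizons

We first build two customer populations on the torus $\mathbb T^m=(\mathbb R/\mathbb Z)^m$. They are far apart, yet each looks uniform on any quarter of the coordinates. In this subsection, $q$ is the prime $1297=6^4+1$. Call $m$ *admissible* if $m=1$ or $m$ is a positive multiple of 4.

**Lemma 7.** *For admissible $m$, there are a density $\chi\le q^{m-1}$ on $\mathbb T^m$ and a $(4q/\sqrt m)$-Lipschitz function $G:\mathbb T^m\to[-1,1]$ with $\int\chi G^2\ge1/2$. The Fourier coefficients of $\chi-1$ and $\chi G$ vanish at all frequencies with at most $m/4$ nonzero entries.*

*Proof of Lemma 7.* For $m=1$, take $\chi=1$ and $G(w)=\cos2\pi w$.

Let $m=4n$. In a uniformly random $4n\times2n$ matrix over $\mathbb F_q$, any given $n$ rows are linearly dependent with probability at most $q^{-n}$. There are at most $16^n$ such sets of rows. Hence some linear code $\mathcal C\subset\mathbb F_q^m$, with $q\le|\mathcal C|\le q^{2n}$, projects uniformly onto every set of $n$ coordinates.

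At most $2^{4n}3^{4n}q^n<q^{2n}$ vectors have fewer than $n$ entries outside $\{0,\pm1\}$. The code has at least $q^{2n}$ cosets, so some coset $v+\mathcal C$ contains none of these vectors.

Let $W_-=\bigcup_{c\in\mathcal C}(c/q+[0,1/q)^m)$ and $W_+=W_-+v/q$. These sets are at distance at least $\sqrt n/q=\sqrt m/(2q)$. Their uniform densities $\chi_\pm$ are at most $q^{m-1}$ and have uniform marginals on every $n$ coordinates. Define

$$
\chi=\tfrac12(\chi_++\chi_-),\qquad G(w)=\max\{-1,\ 1-4q\operatorname{dist}(w,W_+)/\sqrt m\}.
$$

Then $G=\pm1$ on $W_\pm$ and $\chi G=(\chi_+-\chi_-)/2$, which gives all the claims. $\square$

We now hide this pair of populations in the $d$ features.

**Lemma 8.** *There is a universal $u_0\ge1$ such that $\mathfrak R^{\rm loc}\gtrsim T\min\{1,\kappa^2/K\}$ whenever $d\ge u_0L$.*

*Proof of Lemma 8.* Let $k=\lceil16K\rceil$. Let $m$ be the largest admissible integer with $m\le k$ and $q^{m-1}\le C_X$, so that $m\gtrsim\min\{k,\kappa\}$. Put $\ell=\lceil k/m\rceil$ and $b=\lfloor d/(2k)\rfloor$. Then $k\le m\ell\le2k$.

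For large $u_0$ we have $k\le2L$, and therefore

$$
b\ge\sqrt{1+d/L},\qquad b^{1/8}\ge704q.\tag{10}
$$

*The instances.* Arrange $m\ell b$ of the features into $m$ groups, each consisting of $\ell$ blocks of size $b$. An index $\omega_i\in[b]^\ell$ selects one feature from each block of group $i$. Let $w_i^\omega(x)$ be the sum of the selected features modulo 1. The map $w^\omega:[0,1]^d\to\mathbb T^m$ is $\sqrt\ell$-Lipschitz and sends the uniform law to the uniform law.

Choose a maximal set $\mathcal W$ of indices $\omega=(\omega_1,\dots,\omega_m)$ in which any two agree in at most $m/4$ groups. Each member excludes at most $2^mb^{3m\ell/4}$ indices, so $|\mathcal W|\ge2^{-m}b^{m\ell/4}$. By (10),

$$
|\mathcal W|q^{-m}\ge(2q)^{-k}b^{k/4}\ge352\,b^{k/8}\ge352(1+d/L)^K\ge352N.\tag{11}
$$

Write $\chi_\omega=\chi\circ w^\omega$ and $G_\omega=G\circ w^\omega$, and set $a=\min\{1/2,\sqrt{m/\ell}/(4q)\}$. Instance $(\omega,\pm)$ has feature density $\chi_\omega\le C_X$ and $g=a(1\pm G_\omega)$, which is 1-Lipschitz with values in $[0,1]$. The reference instance has uniform features and $g\equiv a$. Its report law is $M_0$.

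*Orthogonality.* Under $w^\omega$, a frequency $n\in\mathbb Z^m$ becomes $\sum_in_i\mathbf 1_{\omega_i}\in\mathbb Z^d$, where $\mathbf 1_{\omega_i}$ indicates the selected features. This vector determines $\omega_i$ whenever $n_i\ne0$. By Lemma 7 and the choice of $\mathcal W$, the functions $\chi_\omega-1$ for $\omega\in\mathcal W$ have disjoint Fourier supports. So do the functions $\chi_\omega G_\omega$. All of these functions have squared $L_2$ norm at most $q^m$.

*Information.* Fix $z_{\le t}$. By (9), the mean of $\varphi_t(o_t,z_{\le t})$ under $P_t$, given $x_t=x$, has the form $F_0(x)+(g(x)-a)F_1(x)$. Here $|F_0|,|F_1|\le1$, and neither function depends on the instance. The integral of $\varphi_t$ under $(\omega,\pm)$ therefore differs from its reference value by

$$
\langle\chi_\omega-1,F_0\rangle\pm a\langle\chi_\omega G_\omega,F_1\rangle.
$$

By Bessel's inequality, the squares of these differences, summed over $\omega$ and both signs, total at most $4q^m$. Lemma 5 gives

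$$
\sum_{\omega\in\mathcal W}\sum_\pm\mathrm{KL}(M_0\|M_{\omega,\pm})\le44Nq^m.
$$

By (11), some $\omega$ has both divergences at most $1/8$. Pinsker's inequality then gives $\|M_{\omega,+}-M_{\omega,-}\|_{\rm TV}\le1/2$. By Lemma 4, one of these two instances has regret $\gtrsim Ta^2$. Finally,

$$
a^2\gtrsim\min\{1,m^2/k\}\gtrsim\min\{1,\kappa^2/k\}\gtrsim\min\{1,\kappa^2/K\},
$$

where the last step uses $k\le17\max\{1,K\}$ and $\kappa\ge1$. $\square$

### 6.4. Completing the Proof of Theorem 3

If $L\le d/u_0$, apply Lemma 8. If $L>d$, apply Lemma 6. If $d/u_0<L\le d$, then $K\gtrsim d$ and $e^{-L/(d+2)}\ge1/e$, so Lemma 6 again suffices. All constants in this section are universal. $\square$

## 7. Conclusion

The minimax regret of locally private personalized pricing is of order $T\min\{1,\kappa^2/K\}$, so no further improvement in $T$, $\varepsilon\le1$, $d$ or $C_X$ is possible. For a fixed density bound, a polynomial number of customers suffices for any fixed accuracy. The degree of that polynomial grows like $\ln C_X$ with a trusted platform and like $\ln^2C_X$ without one.

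Our numerical constants are large, and Theorem 1 gives no explicit threshold on $d$. A formula for central privacy that is uniform in all parameters remains open. Also, Lemma 8 uses the fact that $P_X$ is unknown, and we do not know whether the separation persists when $P_X$ is public.

# Supplementary Material

## EC.1. Proof of Lemma 1

The coordinatewise normal distribution function is a 1-Lipschitz bijection $\mathbb R^d\to(0,1)^d$ that sends the standard Gaussian law to the uniform law. It therefore suffices to prove the lemma in Gaussian space, and all $L_q$ norms in this section are Gaussian.

Write $I_j(a)$ for the element of the $j$-th Wiener chaos with symmetric coefficient tensor $a$. We use three published facts.

- **(F1) Hypercontractivity.** Polynomials of degree at most $j$ satisfy $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$.
- **(F2) Concentration (Pisier 1986).** A 1-Lipschitz function satisfies $\|F-\mathbb EF\|_q\le\frac\pi2\sqrt q$.
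- **(F3) Chaos limit theorem (Nualart and Ortiz-Latorre 2008, Lemma 6 and Theorem 7).** Let $E_{n,i}=I_{k_i}(a_{n,i})$ for $i\in[r]$. Suppose that $\mathbb E[E_{n,i}E_{n,l}]\to\delta_{il}$ and that the contractions satisfy $\|a_{n,i}\otimes_ja_{n,i}\|\to0$ for $0<j<k_i$. Then $E_n\Rightarrow N(0,\mathrm{Id}_r)$, and $\langle\nabla E_{n,i},\nabla E_{n,l}\rangle\to k_i\delta_{il}$ in $L_2$.

**Lemma EC.1.** *There is $r=r(k,q)$ such that the following holds in every dimension. Every 1-Lipschitz $g:\mathbb R^d\to[0,1]$ satisfies*

$$
\|g-F(E_1,\dots,E_r)\|_q\le2\sqrt{q/k}
$$

*for some 1-Lipschitz $F:\mathbb R^r\to[0,1]$ and some polynomials $E_i$ of degree at most $k$ with $\|E_i\|_2\le2$.*

*Proof of Lemma EC.1.* Suppose not. For each $n$, choose $g_n$, in some dimension $d_n$, that has no such approximation with $n$ polynomials.

*Step 1: factorization.* Fix a free ultrafilter on $\mathbb N$. Let $\mathcal H$ be the Hilbert space of $L_2$-bounded sequences $U=(U_n)$, where $U_n$ is a function on $\mathbb R^{d_n}$. The inner product is the ultrafilter limit of $\mathbb E[U_nV_n]$, and null sequences are identified with zero.

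Let $\mathcal H_j$ be the closed subspace of sequences in the $j$-th chaos, and let $\mathcal H_{\le j}=\bigoplus_{i\le j}\mathcal H_i$. By (F1), multiplication is a continuous bilinear map $\mathcal H_{\le i}\times\mathcal H_{\le j}\to\mathcal H_{\le i+j}$.

For $j\ge1$, call $E\in\mathcal H_j$ *primitive* if it is orthogonal to every product $UV$ with $U\in\mathcal H_i$, $V\in\mathcal H_{j-i}$ and $0<i<j$. Let $\mathcal P_j$ be the span of the products of primitive elements whose degrees sum to at most $j$, including the constant 1.

We claim that $\mathcal P_j$ is dense in $\mathcal H_{\le j}$. This is clear for $j=0$. By induction and continuity of multiplication, the closure of $\mathcal P_j$ contains $\mathcal H_{\le j-1}$ and all the products $UV$ above. An element of $\mathcal H_{\le j}$ orthogonal to $\mathcal P_j$ is therefore primitive. It then belongs to $\mathcal P_j$, so it is zero.

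Because $\|\nabla g_n\|\le1$, the components of $g_n$ of degree above $j$ have total squared norm at most $1/j$. Hence $(g_n)$ lies in the closure of $\bigcup_j\mathcal P_j$.

Fix $\delta>0$ with $\delta^{2/q}<(2-\pi/2)\sqrt{q/k}$. The primitive elements of each degree form a linear space. So there are orthonormal primitive elements $E_1,\dots,E_r$, of degrees $k_1,\dots,k_r$, and a polynomial $P$, such that $\lim\|g_n-P(E_n)\|_2<\delta$.

*Step 2: a Gaussian limit.* Let $(I_j(a_n))$ be primitive, and view $a_n$ as a $d_n^{\,i}\times d_n^{\,j-i}$ matrix, where $0<i<j$. The product formula for Wiener chaos gives

$$
\mathbb E[I_j(a_n)I_i(u_n)I_{j-i}(v_n)]=j!\,\langle a_n,u_n\otimes v_n\rangle.
$$

Taking $u_n,v_n$ to be top singular vectors shows that the operator norm of this matrix tends to zero. Hence $\|a_n\otimes_ia_n\|\le\|a_n\|_{\rm op}\|a_n\|\to0$.

Only finitely many numerical limits are now involved, so they all hold along an ordinary subsequence. By (F3) and tightness, a further subsequence satisfies $(g_n,E_n)\Rightarrow(Y,Z)$ with $Z\sim N(0,\mathrm{Id}_r)$. Let $F_0(z)=\mathbb E[Y\mid Z=z]\in[0,1]$. By Fatou's lemma,

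$$
\|Y-F_0(Z)\|_2\le\|Y-P(Z)\|_2\le\delta.
$$

Since $|Y-F_0(Z)|\le1$, it follows that $\|Y-F_0(Z)\|_q\le\delta^{2/q}$.

*Step 3: the limit varies slowly in its high-degree arguments.* For a smooth, compactly supported $w:\mathbb R^r\to\mathbb R^r$, set $V_n=\sum_ik_i^{-1}w_i(E_n)\nabla E_{n,i}$. Each $E_{n,i}$ satisfies $x\cdot\nabla E_{n,i}-\Delta E_{n,i}=k_iE_{n,i}$, where $\Delta$ is the Laplacian. Gaussian integration by parts gives

$$
\mathbb E\Big[g_n\Big(\sum_iw_i(E_n)E_{n,i}-\sum_{i,l}\frac{\partial_lw_i(E_n)}{k_i}\langle\nabla E_{n,l},\nabla E_{n,i}\rangle\Big)\Big]=\mathbb E\langle\nabla g_n,V_n\rangle\le\mathbb E\|V_n\|.
$$

Passing to the limit with (F3),

$$
\mathbb E\big[F_0(Z)\,(Z\cdot w(Z)-\operatorname{div}w(Z))\big]\le\mathbb E\Big(\sum_iw_i(Z)^2/k_i\Big)^{1/2}.
$$

By duality, $F_0$ has a weak gradient with $\sum_ik_i(\partial_iF_0)^2\le1$ almost everywhere. Its continuous version is thus 1-Lipschitz, and it is $k^{-1/2}$-Lipschitz jointly in the arguments with $k_i>k$.

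Let $F$ be obtained by averaging $F_0$ over those arguments. Then $F$ is 1-Lipschitz and uses only the arguments with $k_i\le k$. By (F2), $\|F_0(Z)-F(Z)\|_q\le\frac\pi2\sqrt{q/k}$. Since $|y-F(z)|^q$ is bounded and continuous,

$$
\|g_n-F(E_n)\|_q\to\|Y-F(Z)\|_q<2\sqrt{q/k}.
$$

Also $\|E_{n,i}\|_2\to1$. For large $n\ge r$ in the subsequence, this contradicts the choice of $g_n$. $\square$

To finish the proof of Lemma 1, we discretize this representation. The polynomials of degree at most $k$ form a space of dimension at most $(d+1)^k$. By (F1) and a volume bound, its $L_2$ ball of radius 2 has an $L_q$-net of radius $\sqrt{q/k}/(2r)$ and log-size $O_{k,q}(d^k)$. Replacing each $E_i$ by a net point in this ball changes $F(E)$ by at most $\frac12\sqrt{q/k}$ in $L_q$.

The resulting vector leaves $[-R,R]^r$ with probability at most $4r/R^2$. On that cube, the admissible functions $F$ have finite uniform nets whose sizes do not depend on $d$. Taking $R$ large and such a net sufficiently fine costs at most another $\frac12\sqrt{q/k}$. The total radius is $3\sqrt{q/k}$. $\square$

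## EC.2. Proof of Theorem 1

**Privacy and upper bound.** One customer changes each score $S(g)$ by at most 1. Hence $\hat g$ is $\varepsilon$-differentially private (McSherry and Talwar 2007). The exploration prices use no data, and each later price depends only on $\hat g$ and that customer's features. So CPNS satisfies $\varepsilon$-CDP.

The regret bound is trivial for $s=1$, so let $k=s-1\ge1$. For large $d$ we have $\kappa=1+\ln C_X$. By Lemma 1, (3) and (4), some $g\in\mathcal G$ loses $\lesssim\kappa/k$ per customer.

Let $V(g)=\mathbb Ef(g(x),x)$, so that $\mathbb ES(g)=nV(g)/k$. Hoeffding's maximal inequality and the utility bound for the exponential mechanism give

$$
\max_{g\in\mathcal G}V(g)-\mathbb EV(\hat g)\le\frac kn\Big(\sqrt{2n\ln(2|\mathcal G|)}+\frac{2\ln|\mathcal G|}\varepsilon\Big).
$$

This tends to zero as $d\to\infty$, because $\ln|\mathcal G|\le C(k,2\kappa)d^k$ and $n\ge d^{k+1}/k$. Exploration costs at most $n$. The total regret is therefore $\lesssim T\kappa/s$ for large $d$.

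**Lower bound for all policies.** Let

$$
k=s+1,\qquad b=\lfloor d/k\rfloor,\qquad r=\min\{1,\sqrt{\kappa/k}/100\}.
$$

Take $k$ disjoint blocks of $b$ features. For block $i$, let $v_i(x)=b^{-1/2}(\cos2\pi x_l,\sin2\pi x_l)_{l\in\text{block }i}$. This is a unit vector, and its second-moment matrix under uniform $x$ is $\mathrm{Id}/(2b)$.

Put $\Psi=v_1\otimes\dots\otimes v_k$ and $G_\xi(x)=\langle\xi,\Psi(x)\rangle$, where $\xi$ has independent standard Gaussian entries. This is a stationary Gaussian field on $\mathbb R^d$ with unit variance, and $\|\Psi(x)-\Psi(z)\|\le2\pi\|x-z\|/\sqrt b$. Define

$$
\psi_\pm^\xi(x)=\min\Big\{1,\ \Big(\min_{\|z-x\|\le r}\pm G_\xi(z)\Big)_+\Big\}.
$$

The sets $\{\psi_+^\xi>0\}$ and $\{\psi_-^\xi>0\}$ are at distance at least $2r$. By stationarity and symmetry, $\bar\psi=\mathbb E\psi_\pm^\xi(x)$ depends on neither $x$ nor the sign.

*Step 1: $\bar\psi\gtrsim1/C_X$.* Fix $x$ and write $G_\xi(z)=G_\xi(x)\langle\Psi(x),\Psi(z)\rangle+G^\perp(z)$. The field $G^\perp$ is independent of $G_\xi(x)$ and vanishes at $x$. Its increments have variances no larger than those of $G_\xi$. The Sudakov–Fernique inequality, comparing with a linear field, gives

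$$
\mathbb E\max_{\|z-x\|\le r}(-G^\perp(z))\le2\pi r\sqrt{d/b}\le9r\sqrt k.
$$

By Markov's inequality, this maximum is at most $\sqrt\kappa/4$ with probability at least $1/2$. For large $d$, we have $\langle\Psi(x),\Psi(z)\rangle\ge1/2$ throughout the ball. Therefore

$$
\bar\psi\ge\tfrac12\Pr[G_\xi(x)\ge2+\sqrt\kappa/2]\gtrsim e^{-\kappa/4}\gtrsim1/C_X.
$$

*Step 2: concentration.* For a tensor $\zeta$, we have $|\psi_\pm^{\xi+\zeta}(x)-\psi_\pm^\xi(x)|\le\max_{\|z-x\|\le r}|G_\zeta(z)|$. Write $v_i(z)=v_i(x)+u_i$, where $\|u_i\|\le2\pi/\sqrt b$, and expand the tensor product.

Contracting $\zeta$ against $v_i(x)$ in any $j$ blocks leaves a tensor whose squared norm has mean $(2b)^{-j}\|\zeta\|^2$ over uniform $x$. Summing over the subsets of blocks gives

$$
\int_{[0,1]^d}\max_{\|z-x\|\le r}|G_\zeta(z)|\,dx\le\Big(\frac1{\sqrt{2b}}+\frac{2\pi}{\sqrt b}\Big)^k\|\zeta\|\le\vartheta\|\zeta\|,\qquad\vartheta=(7/\sqrt b)^k.
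$$

For a measurable $D\subseteq[0,1]^d$, define

$$
W_D(\xi)=\int_{[0,1]^d\setminus D}\psi_+^\xi\,dx+\int_D\psi_-^\xi\,dx.
$$

This quantity lies in $[0,1]$, has mean $\bar\psi$, and is $\vartheta$-Lipschitz in $\xi$. By Gaussian concentration, it is sub-Gaussian with variance proxy $\vartheta^2$. Since $\vartheta\to0$, the event $\mathcal E=\{\int(\psi_+^\xi+\psi_-^\xi)\le4\bar\psi\}$ has probability tending to one.

*Step 3: the instances.* Let $\theta=\min\{C_X,1/(4\bar\psi)\}$, so that $\theta\bar\psi\gtrsim1$ by Step 1. On $\mathcal E$, the function $\theta(\psi_+^\xi+\psi_-^\xi)$ is at most $C_X$ and has integral at most 1. Some convex combination of it and the constant $C_X$ is therefore a density $\chi_\xi$ with

$$
\theta(\psi_+^\xi+\psi_-^\xi)\le\chi_\xi\le C_X.
$$

Off $\mathcal E$, set $\chi_\xi=1$. Use demand (9) with $g_\xi(x)=\min\{r,\operatorname{dist}(x,\{\psi_-^\xi>0\})\}$. This function equals $0$ where $\psi_-^\xi>0$ and equals $r$ where $\psi_+^\xi>0$.

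*Step 4: the regret.* Draw $\xi$ from its Gaussian prior. By conditioning on the policy's random seed, we may assume that the policy is deterministic. Let $D_t$ be the set of features at which its period-$t$ price is closer to the optimal price for $g=r$ than to the optimal price for $g=0$. These two prices differ by at least $r/12$. By (3), the expected regret in period $t$ is

$$
\gtrsim r^2\theta\,\mathbb E[W_{D_t}(\xi)\mathbf 1_{\mathcal E}].
$$

Under every $\xi$, the history has likelihood ratio at most $(2C_X)^T$ with respect to the history generated by uniform features and fair-coin demands. Its mutual information with $\xi$ is thus at most $T\ln(2C_X)$.

The set $D_t$ is a function of the history. Step 2 and the Donsker–Varadhan inequality, applied as in Russo and Zou (2016), give

$$
\mathbb EW_{D_t}(\xi)\ge\bar\psi-\vartheta\sqrt{2T\ln(2C_X)}.
$$

Now $\vartheta^2T=(49/b)^{s+1}d^s\to0$ and $\Pr[\mathcal E]\to1$, while $\bar\psi$ stays bounded away from zero. For large $d$, we therefore have $\mathbb E[W_{D_t}(\xi)\mathbf 1_{\mathcal E}]\ge\bar\psi/2$ for every $t$. Summing over $t$,

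$$
\mathfrak R^{\rm cen}\ge\mathfrak R^{\rm all}\gtrsim Tr^2\gtrsim T\min\{1,\kappa/s\}.\qquad\square
$$
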